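# Barrier Feedback under Given Restrictions on the Output Signal: the P-Matrix Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple way to keep the outputs of a plant between time-varying bounds is to map each admissible interval onto the real line and feed the new coordinates back linearly. We determine when this works. Consider a linear plant with a sector nonlinearity and the usual logarithmic change of coordinates. All solutions respect the bounds, with bounded signals and under all bounded disturbances, if and only if the high-frequency gain of the loop is a P-matrix and the zero dynamics are robustly exponentially stable. The gain need not be definite or even stable, and the bounds may close at arbitrary, different rates. Sufficiency holds for every smooth componentwise change of coordinates of fixed shape. With the standard changes it extends to nonlinear strict-feedback plants with continuous gains. For square linear plants of strict relative degree $\rho$ and bounds that do not close, $\rho$ nested changes give an output feedback obeying the same criterion. In contrast, a scalar loop made of one change of coordinates and a linear filter fails in finite time, from some initial states, whenever $\rho\ge3$.

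## 1. Introduction

Keeping the output of an uncertain plant in a given set at all times is the aim of the switching controller of Miller and Davison (1991), of funnel control (Ilchmann et al., 2002; Berger et al., 2023), and of prescribed performance control (Bechlioulis and Rovithakis, 2008, 2014).

Furtat (2019) allows an independent pair of bounds for each output. He removes the bounds by a change of coordinates $y=\Phi(\varepsilon,t)$ and applies a feedback linear in $\varepsilon$. The problem becomes that of bounding $\varepsilon$ in a system $\dot y=-M\varepsilon+w$, where $M$ is the high-frequency gain of the loop. For several outputs he suggests making $-M$ Hurwitz. He also imposes a matrix inequality over an unbounded parameter set, which his example examines numerically. The paper leaves open which loops actually enforce the bounds.

Other multivariable results give sufficient conditions obtained from quadratic Lyapunov functions. The usual one is $M+M^{\rm T}>0$ (Theodorakopoulos and Rovithakis, 2016; Schaa and Berger, 2026). The weakest one we know for separately constrained outputs is $DM+M^{\rm T}D>0$ for some positive diagonal $D$ (Zhou et al., 2022, 2024).

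We show that the exact condition is that $M$ be a *P-matrix*, that is, that all its principal minors be positive. This is strictly weaker than the last condition, and it neither implies nor follows from stability of $-M$. The results are as follows.

1. The P-property bounds $\varepsilon$, however thin the admissible intervals become (Theorem 1).
2. For linear plants with a sector nonlinearity and the logarithmic change of coordinates, the P-property and robust stability of the zero dynamics are necessary and sufficient (Theorem 2).
3. For an integrator plant whose gain lies in a known interval matrix, feedback of $\varepsilon$ through a nominal inverse works whenever any controller does (Corollary 1).
4. The sufficient condition carries over to nonlinear strict-feedback plants, under the regularity assumptions of Theorem 3. The exact criterion carries over to output feedback of square linear plants of any strict relative degree (Theorem 4).
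5. Scalar loops with a single change of coordinates are classified (Theorem 5). In particular, the law of Furtat (2019, Section 6) cannot work for all initial states when $\rho\ge3$.

Related matrix conditions occur in other fields. The completely-S property governs oblique reflection in polyhedra (Bernard and El Kharroubi, 1991; Dai and Williams, 1995). An equivalent property governs uniform boundedness of Lotka–Volterra systems (Hofbauer and Sigmund, 1998, Ch. 15). Lépingle (2015) studies oblique singular repulsion in a quadrant. These results suggest the criterion for a fixed box. Our proof uses no Lyapunov function and is uniform in the shape of the box, which is what admits closing bounds. Asymptotic tracking by a closing funnel is due to Lee and Trenn (2019).

Section 2 states the problem and Section 3 proves the basic estimate. Sections 4–6 treat plants with a sector nonlinearity, nonlinear plants, and output feedback.

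*Notations.* $|\cdot|$ is the Euclidean norm, $|\cdot|_\infty$ is the maximum norm, and matrices carry the induced norms. $\|f\|$ is the essential supremum of $|f(t)|$. $M_J$ is the principal submatrix with index set $J$.

## 2. Problem formulation

Consider a plant
$$\dot x=F(x,u,t),\qquad y=h(x)\in\mathbb R^v,\qquad u\in\mathbb R^m,\tag{1}$$
and the sets
$$\mathcal Y(t)=\{y:\ \underline g_i(t)<y_i<\overline g_i(t),\ i=1,\dots,v\}.\tag{2}$$
The bounds are continuously differentiable, and they and their derivatives are bounded. The widths $r_i=\overline g_i-\underline g_i$ are positive, but unless stated otherwise they may approach zero. Let $g_0$ bound all $r_i$, $|\dot{\underline g}_i|$ and $|\dot{\overline g}_i|$.

Solutions are understood in the sense of Carathéodory and are continued only while $y(t)\in\mathcal Y(t)$. A control law *achieves the goal* if the following holds for every initial state with $y(0)\in\mathcal Y(0)$, every bounded measurable disturbance and every admissible nonlinearity:

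- each maximal solution is defined for all $t\ge0$;
- the state and the control are bounded;
- $\underline g_i+\delta r_i\le y_i\le\overline g_i-\delta r_i$ for all $i$ and $t$, with some $\delta>0$ depending on the solution.

## 3. Main result

We use componentwise changes of coordinates
$$y_i=\Phi_i(\varepsilon_i,t)=\underline g_i(t)+r_i(t)S_i(\varepsilon_i),\tag{3}$$
where $S_i:\mathbb R\to(0,1)$ is a $C^1$ bijection with $S_i'>0$. The last requirement of the goal says that $\varepsilon$ is bounded. A solution whose state and $\varepsilon$ are bounded on a finite interval can be continued beyond it.

Let $\delta_-(R)$ and $\delta_+(R)$ be the smallest and the largest of the $2v$ numbers $S_i(-R)$, $1-S_i(R)$. Both functions are continuous and decrease strictly to zero. Call $\Phi$

- *integrable* if $\int_{\mathbb R}|s|S_i'(s)\,ds<\infty$ for all $i$;
- *regular* if for every $H>1$ there is $N$ such that $H\delta_+(NR)\le\delta_-(R)$ for all $R\ge1$.

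*Example 1.* The choice $S_i(s)=e^s/(1+e^s)$ gives the logarithmic change $\varepsilon_i=\ln\frac{y_i-\underline g_i}{\overline g_i-y_i}$. It is integrable and regular.

*Example 2.* The choice $S_i(s)=\frac12\big(1+\frac{s}{1+|s|}\big)$ is regular and not integrable.

Consider the system
$$\dot y=-M(t)\varepsilon+w(t),\qquad |w(t)|_\infty\le W.\tag{4}$$
A set of matrices is *column-convex* if its columns range independently over convex sets. Interval matrices are an example.

**Theorem 1.** *Let $\mathcal M$ be a compact set of P-matrices. Let $y(t)\in\mathcal Y(t)$ satisfy (4) on $[0,T)$, $T\le\infty$, with measurable $M(t)\in\mathcal M$. Assume one of the following.*

*(i) $M$ is constant.*

*(ii) $\Phi$ is regular, and $|M(t)-M(t')|_\infty\le\mu\big(|t-t'|+|y(t)-y(t')|_\infty\big)$ for a nondecreasing $\mu$ with $\mu(0+)=0$.*

*(iii) $\mathcal M$ is column-convex and $\inf_{i,t}r_i(t)>0$.*

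*Then there is a nondecreasing function $\gamma$ such that*
$$|\varepsilon(t)|_\infty\le\gamma\big(W+|\varepsilon(0)|_\infty\big),\qquad 0\le t<T.\tag{5}$$
*In cases (i) and (iii) also*
$$|\varepsilon(t)|_\infty\le\gamma(W),\qquad 1\le t<T.\tag{6}$$
*The function $\gamma$ depends only on $\mathcal M$, the $S_i$ and $g_0$, together with $\mu$ in case (ii) and $\inf r_i$ in case (iii). It can be taken affine if $\Phi$ is regular.*

**Proof.** The idea is to find a time window in which the integral of $\varepsilon$ is large but cannot be concentrated on any wall that the output leaves. The P-property forbids this.

*Step 1: constants.* A matrix $M$ is a P-matrix if and only if $\max_j z_j(Mz)_j>0$ for all $z\ne0$ (Fiedler and Pták, 1962). By compactness there is $\kappa\in(0,1]$ such that every $M\in\mathcal M$ has $|M|_\infty\le1/\kappa$, and for every $z\neq0$ some index $j$ satisfies
$$|z_j|\ge\kappa|z|_\infty,\qquad \operatorname{sign}(z_j)\,(Mz)_j\ge\kappa|z|_\infty.\tag{7}$$

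Put $\theta=\kappa^2/4$ and $H=(2/\theta)^{2v}$. Given $R_0\ge1$, define levels $R_k<P_k<Q_k<R_{k+1}$ for $k=0,\dots,v-1$ by
$$4\delta_+(P_k)=\delta_-(R_k),\qquad Q_k=6P_k/\kappa^2,\qquad 2H\delta_+(R_{k+1})=\delta_-(Q_k).\tag{8}$$
Then $R_v$ is a nondecreasing function of $R_0$. If $\Phi$ is regular, then $R_v\le C_0R_0$ for a constant $C_0$.

Fix $R_*\ge g_0+1$ so large that $\ell_*=Hg_0\delta_+(R_*)$ satisfies

- $\ell_*\le1$;
- $C_0\,\mu((2+g_0)\ell_*)\le1$ in case (ii);
- $2\ell_*\le\inf r_i$ in case (iii).

Let $\gamma(s)$ be the value of $R_v$ for $R_0=s+R_*$.

Suppose that (5) or (6) fails. For (5), take $R_0=W+|\varepsilon(0)|_\infty+R_*$ and let $t_*>0$ be the first time at which $|\varepsilon|_\infty=R_v$. For (6), take $R_0=W+R_*$ and any $t_*\ge1$ with $|\varepsilon(t_*)|_\infty\ge R_v$.

*Step 2: two gaps.* A *wall* is a pair $\omega=(i,\sigma)$ with $\sigma=\pm1$. Its *distance* $d_\omega>0$ is $\overline g_i-y_i$ for $\sigma=1$ and $y_i-\underline g_i$ for $\sigma=-1$. Its *push* is $\sigma\varepsilon_i$. The ratio $d_\omega/r_i$ is a decreasing function of the push, and it lies in $[\delta_-(R),\delta_+(R)]$ when the push equals $R$. By (4),
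$$\dot d_\omega=\sigma(M(t)\varepsilon)_i+w_\omega,\qquad |w_\omega|\le W+g_0\le R_0.\tag{9}$$

At most $v-1$ of the numbers $|\varepsilon_i(t_*)|$ are below $R_v$. Hence some interval $(R_k,R_{k+1})$ contains none of them. At time $t_*$ every wall is then either *high*, with push at least $R_{k+1}$, or *low*, with push at most $R_k$. High walls exist. Let $\omega_*$ be a high wall with the largest distance $d_*=d_{\omega_*}(t_*)$, and let $r_*$ be the corresponding width at $t_*$. Then $d_*\le\delta_+(R_{k+1})r_*$.

Consider the $2v$ intervals $\big(d_*(2/\theta)^l,\ d_*(2/\theta)^{l+1}\big)$, $l=0,\dots,2v-1$. One of them contains none of the distances $d_\omega(t_*)$. Write it as $(\theta\ell,2\ell)$. Then
$$d_*\le\theta\ell,\qquad 2\ell\le Hd_*\le\ell_*.$$
Call a wall *far* if $d_\omega(t_*)\ge2\ell$. Far walls are low.

*Step 3: the window.* Let $s\in[0,t_*)$ be the smallest time such that $\tau=t_*-s\le\ell$ and
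$$|d_\omega(t)-d_\omega(t_*)|\le\ell\quad\text{for all }\omega\text{ and all }t\in[s,t_*].$$
On this window each width differs from its value at $t_*$ by at most $2\ell$.

The distance of $\omega_*$ stays below $2\ell\le Hd_*$. Its width stays above $r_*-Hd_*\ge r_*/2$, by (8). Their ratio is therefore at most $2H\delta_+(R_{k+1})=\delta_-(Q_k)$.

For a far wall, the distance is at least half and the width at most twice its value at $t_*$. Their ratio is therefore at least $\delta_-(R_k)/4=\delta_+(P_k)$. Thus on $[s,t_*]$
$$\text{the push of }\omega_*\text{ is at least }Q_k,\quad\text{and the push of each far wall is at most }P_k.\tag{10}$$
In particular, the vector $a=\int_s^{t_*}\varepsilon\,dt$ satisfies $|a|_\infty\ge Q_k\tau$.

*Step 4: averaging the gain.* We claim that some $\bar M\in\mathcal M$ satisfies
$$\Big|\int_s^{t_*}M(t)\varepsilon\,dt-\bar Ma\Big|_\infty\le 2P_k\tau/\kappa.\tag{11}$$
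In case (i) take $\bar M=M$.

In case (ii) take $\bar M=M(t_*)$. On the window $|\varepsilon|_\infty\le R_v\le C_0R_0$ and $|M(t)-\bar M|_\infty\le\mu((2+g_0)\ell)\le1/C_0$. The error is at most $R_0\tau$.

In case (iii) every width is at least $4\ell$, so each output $j$ has a far wall $(j,-\sigma_j)$. By (10), $\sigma_j\varepsilon_j+P_k\ge0$ on the window. Let the $j$th column of $\bar M$ be the average of the $j$th column of $M(t)$ with this weight. If the weight vanishes identically, take any admissible column. Then $\bar M\in\mathcal M$, and the error in (11) equals $P_k\int_s^{t_*}(\bar M-M(t))\,\mathrm{col}\{\sigma_j\}\,dt$. This proves the claim.

Since $3P_k\tau/\kappa=\kappa Q_k\tau/2\le\kappa|a|_\infty/2$, relations (9) and (11) give, for every wall $\omega=(i,\sigma)$,
$$\big|d_\omega(t_*)-d_\omega(s)-\sigma(\bar Ma)_i\big|\le\kappa|a|_\infty/2.\tag{12}$$

*Step 5: the contradiction.* Apply (7) to $\bar M$ and $a$, and put $\omega=(j,\operatorname{sign}a_j)$. By (12),
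$$\ell\ \ge\ d_\omega(t_*)-d_\omega(s)\ \ge\ \kappa|a|_\infty/2\ \ge\ 3\tau.\tag{13}$$
Thus $\tau<\ell$.

Suppose $s>0$. By minimality of $s$, some distance changes by exactly $\ell$ between $s$ and $t_*$. Then (12) gives $\ell\le2|a|_\infty/\kappa$. Since $d_\omega(s)>0$, (13) yields $d_\omega(t_*)>\theta\ell$. No distance lies in $(\theta\ell,2\ell)$, so $\omega$ is far. By (10),
$$|a_j|\le P_k\tau<\kappa|a|_\infty,$$
which contradicts (7).

Hence $s=0$. Then $|\varepsilon(0)|_\infty\ge Q_k>R_0$ by (10), and $t_*=\tau<1$. The first inequality contradicts the choice made for (5), and the second the choice made for (6). ∎

**Remark 1.** Some restriction on the variation of $M$ is needed. The P-matrix $\begin{bmatrix}1&-4\\0&1\end{bmatrix}$ and its transpose have a mean with negative determinant. By averaging and Theorem 2(b) below, no bound (5) holds uniformly over all switchings between them.

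## 4. Feedback control for plants with sector nonlinearity and disturbances

Consider the plant and the control law
$$\dot x=Ax+G\varphi(x,t)+Bu+f,\qquad y=Lx,\qquad u=K_1x-K_2\varepsilon.\tag{14}$$
Here $\operatorname{rank}L=v$, and $\varphi$ is any Carathéodory function with $|\varphi(x,t)|\le C|x|$. The disturbance $f$ may enter every equation. Output feedback is the case $K_1=KL$, and linear dynamic compensators are included by appending their states to $x$.

Put $M=LBK_2$ and $A_K=A+BK_1$. If $M$ is nonsingular, then $\Pi=I-BK_2M^{-1}L$ is a projection onto $\ker L$, and we can state the following condition.

**(Z)** The system $\dot\zeta=\Pi(A_K+G\Delta(t))\zeta$ on $\ker L$ is exponentially stable, uniformly over all measurable $\Delta$ with $|\Delta(t)|\le C$.

If $m=v$, then $\Pi B=0$ and (Z) is a property of the plant alone. If also $G=0$, it is the minimum phase property: $\det\begin{bmatrix}sI-A&B\\L&0\end{bmatrix}$ is a Hurwitz polynomial.

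**Theorem 2.** *Fix any bounds (2) and any change of coordinates (3).*

*(a) If $M$ is a P-matrix, all maximal solutions of (14) are defined for all $t\ge0$. If (Z) also holds, the goal is achieved, and there are $c,\alpha>0$ such that*
$$|x(t)|\le c\big(e^{-\alpha t}|x(0)|+\|f\|+1\big),\qquad \limsup_{t\to\infty}|\varepsilon(t)|_\infty\le\gamma(c\|f\|+c).$$

*(b) If $M$ has a negative principal minor, then for every $f$ and $\varphi$ the output reaches the boundary in finite time from a nonempty open set of initial states.*

*(c) If $M$ has a zero principal minor and $\Phi$ is integrable, the output reaches the boundary in finite time for $\varphi=0$, some bounded $f$ and some initial state.*

*(d) If $M$ is nonsingular and the goal is achieved, then (Z) holds.*

*Consequently, for integrable $\Phi$, the goal is achieved if and only if $M$ is a P-matrix and (Z) holds.*

**Proof.** (a) Along a solution, $\varphi=\Delta(t)x$ with $\Delta=\varphi x^{\rm T}/|x|^2$, and $\Delta=0$ where $x=0$. The variable $\zeta=\Pi x$ satisfies $x=\zeta+BK_2M^{-1}y$ and
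$$\dot\zeta=\Pi(A_K+G\Delta)\big(\zeta+BK_2M^{-1}y\big)+\Pi f.\tag{15}$$
The output is bounded while the solution exists. Hence $x$ is bounded on finite intervals, and under (Z) it obeys the stated estimate.

The output satisfies (4) with $w=L(A_Kx+G\varphi+f)$. By Theorem 1(i), $\varepsilon$ is bounded on every interval on which $x$ is. This gives global existence and, under (Z), the goal. The last estimate is (6), applied from a late initial time.

(b) A submatrix with negative determinant has a negative real eigenvalue. Restricting to the support of a left eigenvector, we obtain $J$, $\beta>0$ and a vector $q$ without zero entries such that $q^{\rm T}M_J=-\beta q^{\rm T}$.

Choose $x^*$ so that, at $t=0$, the point $Lx^*$ lies on the walls $\omega_i=(i,\operatorname{sign}q_i)$, $i\in J$, and at the midpoints of the other intervals. Put $V=\sum_{i\in J}|q_i|d_{\omega_i}>0$.

Consider the region $t\le\eta$, $|x-x^*|\le\eta$. As $\eta\to0$, the $\varepsilon_i$ with $i\notin J$ stay bounded there, while the pushes of the walls $\omega_i$ tend uniformly to $+\infty$. By (9), for small $\eta$ and some $c_1>0$,
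$$\dot V=-\beta\sum_{i\in J}|q_i||\varepsilon_i|+O(1)\le-c_1(1+|\dot x|).$$
Take $x(0)$ so close to $x^*$ that $|x(0)-x^*|+V(0)/c_1<\eta$. The solution cannot leave the region, has finite length, and exists for a time at most $V(0)/c_1$. By maximality, its output converges to the boundary.

(c) Restricting to the support of a null vector, we obtain $M_Jz=0$, where $z$ has no zero entries. Define an increasing function $\lambda(t)$ by
$$\frac{dt}{d\lambda}=\sum_{i\in J}|z_i|S_i'(z_i\lambda),\qquad\lambda(0)=\lambda_0>0.$$
It tends to infinity at a finite time $T$. By integrability, both $T$ and $\int_0^T\lambda\,dt$ tend to zero as $\lambda_0\to\infty$.

For $i\in J$ put $y_i=\Phi_i(z_i\lambda(t),t)$. These functions have bounded derivatives and reach the boundary at time $T$. For $i\notin J$, start $y_i$ at the midpoint and let $\dot y_i=-\lambda\sum_{j\in J}M_{ij}z_j$. If $\lambda_0$ is large, the corresponding $\varepsilon_i$ stay bounded. Thus $\varepsilon$ is integrable and $\dot y+M\varepsilon$ is bounded on $[0,T)$.

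Let $L^+$ be a right inverse of $L$, and solve
$$\dot x=(I-L^+L)(A_Kx-BK_2\varepsilon)+L^+\dot y,\qquad x(0)=L^+y(0).$$
Then $x$ is bounded and $Lx=y$. Moreover, $x$ solves (14) with $\varphi=0$ and the bounded disturbance $f=L^+(\dot y+M\varepsilon-LA_Kx)$.

(d) Fix $\Delta$ and a bounded function $f_0$ with values in $\ker L$. Solve (14) from $\zeta(0)=0$ with $\varphi=\Delta(t)x$ and
$$f=f_0-(A_K+G\Delta)BK_2M^{-1}y.$$
This disturbance is bounded along the solution, so the solution is global and bounded. By (15),
$$\dot\zeta=\Pi(A_K+G\Delta)\zeta+f_0.$$

Perron's theorem (Daleckii and Krein, 1974, Ch. III) states that a linear system with bounded measurable coefficients is uniformly exponentially stable if its response to every bounded input is bounded. Hence, for each $\Delta$, the transition operator $\Psi_\Delta(t,s)$ decays exponentially in $t-s$.

If (Z) failed, then for every integer $l$ some $\Delta_l$ would give $|\Psi_{\Delta_l}(l,0)|>1/2$. Concatenating these pieces gives a single $\Delta$ that contradicts Perron's theorem. ∎

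*Example 3.* Let $\dot y=-M\varepsilon+f$ with
$$M=\begin{bmatrix}1&a&0\\0&1&a\\a&0&1\end{bmatrix},\qquad a>2.$$
The principal minors equal $1$ or $1+a^3$, so the goal is achieved for any bounds. Yet $M$ has two eigenvalues with real part $1-a/2<0$. No inequality $DM+M^{\rm T}D>0$ with $D=D^{\rm T}>0$ holds. For equal constant widths, the logarithmic change and $f=0$, the equilibrium is unstable.

*Example 4.* For $M=\begin{bmatrix}-1&2\\-2&3\end{bmatrix}$ the matrix $-M$ is Hurwitz. Nevertheless, some solutions hit the boundary without any disturbance. No change of coordinates (3) and no positive rescaling of the gain prevents this.

The criterion also gives a design rule with no conservatism.

**Corollary 1.** *Let $\mathcal G$ be a set of $v\times v$ matrices whose rows range independently over convex sets, for example an interval matrix. Fix $\Gamma_0\in\mathcal G$.*

*(a) If $\mathcal G$ contains no singular matrix, then $u=-\Gamma_0^{-1}\varepsilon$ achieves the goal for every plant (14) with $LB\in\mathcal G$ that satisfies (Z). This includes all plants $\dot y=\Gamma u+f$ with $\Gamma\in\mathcal G$.*

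*(b) Otherwise, no control law of any kind achieves the goal for all plants $\dot y=\Gamma u+f$ with $\Gamma\in\mathcal G$.*

**Proof.** (a) The principal minor of $\Gamma\Gamma_0^{-1}$ with index set $J$ equals $\det\Gamma'/\det\Gamma_0$, where $\Gamma'$ takes its rows in $J$ from $\Gamma$ and the others from $\Gamma_0$. We have $\Gamma'\in\mathcal G$, and the determinant has constant sign on the convex set $\mathcal G$. So $\Gamma\Gamma_0^{-1}$ is a P-matrix, a fact due to Rohn (1989) for interval matrices. Apply Theorem 2(a).

(b) If $q^{\rm T}\Gamma=0$ with $q\ne0$, then $f=q$ makes $q^{\rm T}y$ unbounded for every input. ∎

## 5. State feedback control for nonlinear plants

Consider the plant
$$\begin{aligned}\dot z&=F_0(z,x^1,f),\\ \dot x^k&=F_k(z,x^1,\dots,x^k,f)+G_k\,x^{k+1},\qquad k=1,\dots,\rho,\end{aligned}\tag{16}$$
with $x^k\in\mathbb R^v$ for $k\le\rho$, $x^{\rho+1}=u$ and $y=x^1$. The $F_k$ are unknown continuous functions. We assume that $z$ is bounded on every interval on which $x^1$ and $f$ are bounded.

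Choose sets $\mathcal Y^k$ of the form (2), with $\mathcal Y^1=\mathcal Y$, and changes of coordinates $\Phi^k$ of the form (3). We use the recursion of Bechlioulis and Rovithakis (2014):
$$y^1=y,\qquad y^k=\Phi^k(\varepsilon^k,t),\qquad y^{k+1}=x^{k+1}+K_k\varepsilon^k,\qquad u=-K_\rho\varepsilon^\rho.\tag{17}$$
Thus $y^{\rho+1}=0$. Initial states must satisfy $y^k(0)\in\mathcal Y^k(0)$ for $k\le\rho$. For $k\ge2$ this can be arranged by the choice of $\mathcal Y^k$.

**Theorem 3.** *Suppose that for each $k$ one of the following holds.*

*(A) $G_k=G_k(z,x^1,\dots,x^k,\vartheta(t))$ is continuous, $\vartheta$ is bounded and Lipschitz, $G_kK_k$ is a P-matrix at every point, and $\Phi^k$ is regular.*

*(B) $G_k$ is a bounded Carathéodory function of $t$, the state and $x^{k+1}$, and $G_kK_k$ takes values in a compact column-convex set of P-matrices.*

*Let the widths of $\mathcal Y^k$ be bounded away from zero, except possibly for $k=\rho$ in case (A). Then (17) achieves the goal.*

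**Proof.** On the maximal interval of existence all $y^k$ are bounded. Hence $z$ and $\dot z$ are bounded.

We argue by induction on $k$, with $\varepsilon^0=0$. Suppose that $x^1,\dots,x^k$ are bounded, and that $x^1,\dots,x^{k-1}$ and $\varepsilon^{k-1}$ are Lipschitz. This holds for $k=1$. Then
$$\dot y^k=-G_kK_k\varepsilon^k+\big(F_k+G_ky^{k+1}+K_{k-1}\dot\varepsilon^{k-1}\big),$$
and the term in parentheses is bounded.

In case (A), the arguments of $G_k$ stay in a compact set. All of them are Lipschitz in $t$, except $x^k$, which differs from $y^k$ by a Lipschitz function. So Theorem 1(ii) applies. In case (B), Theorem 1(iii) applies.

Thus $\varepsilon^k$ is bounded, and so are $x^{k+1}$, $\dot x^k$ and $\dot y^k$. If $k<\rho$, the lower bound on the widths makes $\dot\varepsilon^k$ bounded by (3). This completes the induction. All signals are bounded, so the solution is global. ∎

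**Remark 2.** By the mean value formula, case (B) covers right-hand sides that are not affine in $x^{k+1}$. Their Jacobian in $x^{k+1}$ must be continuous and bounded, and its product with $K_k$ must lie in the stated set. By Theorem 2, the P-property cannot be weakened even for $\rho=1$, a constant gain and the logarithmic change.

## 6. Output feedback control for systems with arbitrary relative degree

Consider
$$\dot x=Ax+Bu+f,\qquad y=Lx,\qquad m=v,\tag{18}$$
where $LA^jB=0$ for $j<\rho-1$ and $\Gamma=LA^{\rho-1}B$ is nonsingular. Only $y$ is measured, and $f$ is merely bounded and measurable.

For $\rho\ge2$ we combine an input filter (Ilchmann et al., 2007) with nested changes of coordinates, as Schaa and Berger (2026) do for ball-shaped sets and a positive definite gain:
$$\begin{aligned}&\dot\chi^k=-\chi^k+\chi^{k+1},\quad k=2,\dots,\rho,\qquad\chi^{\rho+1}=u=-\varepsilon^\rho,\\ &y^1=y,\qquad y^2=\chi^2+K\varepsilon^1,\qquad y^{k+1}=\chi^{k+1}+\varepsilon^k\quad(2\le k<\rho).\end{aligned}\tag{19}$$
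As before, $y^k=\Phi^k(\varepsilon^k,t)$ and $y^k(0)\in\mathcal Y^k(0)$. All widths are bounded away from zero. Here the goal includes boundedness of all $\varepsilon^k$ and $\chi^k$.

**Theorem 4.** *If (18) is minimum phase and $\Gamma K$ is a P-matrix, then (19) achieves the goal. If $\Phi^1$ is integrable, both conditions are necessary.*

**Proof.** Put $B_k=(A+I)^{\rho-k}B$ and $\tilde x=x-\sum_{k=2}^\rho B_k\chi^k$. Differentiation gives
$$\dot{\tilde x}=A\tilde x-B_1K\varepsilon^1+(f+B_1y^2),\qquad y=L\tilde x,\qquad LB_1=\Gamma.\tag{20}$$
We have $L(sI-A)^{-1}B_1=(s+1)^{\rho-1}L(sI-A)^{-1}B$. So $(A,B_1,L)$ is minimum phase exactly when $(A,B,L)$ is.

Since $y^2$ is bounded, (20) has the form (14). The proof of Theorem 2(a) bounds $\tilde x$ and $\varepsilon^1$, and hence $\chi^2$ and $\dot\varepsilon^1$. The induction of Theorem 3 now bounds the remaining signals, using Theorem 1(i) with $M=I$.

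Conversely, suppose that one condition fails. By Theorem 2, the system $\dot{\tilde x}=A\tilde x-B_1K\varepsilon^1+\tilde f$ has a solution that violates the goal, with $\tilde f$ bounded. Drive (19) by its signal $\varepsilon^1$ and put $f=\tilde f-B_1y^2$, which is bounded. This gives a solution of (18), (19). It either ceases to exist earlier or inherits the violation. ∎

Furtat (2019, Section 6) proposes instead a single change of coordinates followed by a linear filter. Any such scalar loop has the form
$$\dot x=Ax-B\varepsilon+f,\qquad y=Lx\in\mathbb R,\tag{21}$$
where $x$ now includes the filter state. Let $\rho$ be the relative degree of (21), and let the feedback have the correct sign, $\Gamma=LA^{\rho-1}B>0$.

**Theorem 5.** *All maximal solutions of (21) are global, for all bounded $f$, if and only if either $\rho=1$, or $\rho=2$ and $\int|s|S'(s)\,ds$ diverges at both $+\infty$ and $-\infty$. For $\rho\ge3$, some solutions with $f=0$ cease to exist in arbitrarily short time.*

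**Proof.** The case $\rho=1$ is Theorem 2(a). If $\rho=2$ and one tail of the integral converges, the proof of Theorem 2(c) applies with $M=0$ and $z=\pm1$.

*Let $\rho=2$ and let both tails diverge.* Put $\xi=S(\varepsilon)$, $p=LAx$, $\zeta=x-Bp/\Gamma$ and $U(\xi)=\int_{S(0)}^\xi S^{-1}(s)\,ds\ge0$. Then $U\to\infty$ at both ends of $(0,1)$. On a finite time interval there are constants $\beta,c$ such that
$$|\dot\xi-p/r|\le\beta,\qquad |\dot p+\Gamma\varepsilon|+|\dot\zeta|\le c(1+|p|+|\zeta|).$$
Define
$$E=\frac{p^2}{2r}+\Gamma U(\xi)+4\beta\big(\xi-\tfrac12\big)p+|\zeta|^2+c_2,$$
with $c_2$ so large that $E$ dominates a positive multiple of $1+p^2+|\zeta|^2+U$.

The terms of $\dot E$ that contain $\varepsilon$ sum to at most $\Gamma\beta\big(|\varepsilon|-4(\xi-\frac12)\varepsilon\big)$, which is bounded above. Hence $\dot E\le c_3E$. So $x$ and $\varepsilon$ are bounded on finite intervals.

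*Let $\rho\ge3$.* Scale the output so that the bounds at $t=0$ are $y_0\pm1$. Take $f=0$ and $x(0)=x_0+Vx_1$, where $Lx_0=y_0$, $Lx_1=0$ and $LAx_1=1$. Such an $x_1$ exists, for example $A^{\rho-2}B/\Gamma$. Suppose that $V$ is large and that the solution exists on $[0,6/V]$.

Let $Y$ be the $\rho$-fold integral of $\Gamma\varepsilon$ from $0$, and put $k(t)=\Gamma^{-1}LA^\rho e^{At}B$. Variation of constants gives
$$Y+k*Y=Le^{At}x(0)-y=Vt-(y-y_0)+O(1/V).$$
By Gronwall's inequality $Y=O(1)$, and so $k*Y=O(1/V)$.

Fix $\eta\in(0,0.05]$ so small that, for small $t$, $\varepsilon$ has the sign of $y-y_0$ whenever $|y-y_0|\ge1-\eta$. Let $\hat\varepsilon=\varepsilon$ at such times and $\hat\varepsilon=0$ otherwise. Then $\varepsilon-\hat\varepsilon$ is bounded independently of $V$.

Let $w$ be $Vt$ minus the $\rho$-fold integral of $\Gamma\hat\varepsilon$. For large $V$ we have $|w-(y-y_0)|\le\eta$, and therefore
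$$|w|\le1.1,\qquad w\,w^{(\rho)}\le0,\qquad w^{(\rho)}=0\ \text{ where }|w|<0.9.\tag{22}$$

Suppose that at a time $t_0$ we have $w=0$, $\dot w=V_0>0$ and $\ddot w,\dots,w^{(\rho-1)}\ge0$. This holds at $t_0=0$ with $V_0=V$. While $w\ge0$ we have $w^{(\rho)}\le0$. By downward induction on $j$, once some $w^{(j)}$ with $2\le j<\rho$ starts to be negative, all of $w^{(j)},\dots,w^{(\rho-1)}$ are nonpositive and nonincreasing. The motion then has three phases.

1. Until the time $t_1$ at which $\ddot w$ starts to be negative, $\dot w\ge V_0$. By (22), $t_1-t_0\le1.1/V_0$ and $w(t_1)\ge0.9$.
2. After $t_1$ the function $\dot w$ is concave, and $w$ can rise by at most $0.2$. So $\dot w$ vanishes at a time $t_2\le t_1+0.4/V_0$, and $\ddot w(t_2)\le-2.5V_0^2$.
3. This bound on $\ddot w$ persists until $w$ returns to zero, at a time $t_3\le t_2+1/V_0$. There $\dot w^2\ge2\cdot2.5V_0^2\cdot0.9>4V_0^2$.

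At $t_3$ the function $-w$ satisfies the same hypotheses, with at least twice the speed, and $t_3-t_0\le2.5/V_0$. Iterating, $\dot w$ is unbounded on $[0,5/V]$. This contradicts its continuity on $[0,6/V]$. ∎

**Remark 3.** The filter in Theorem 4 of Furtat (2019) gives the loop transfer function $K/(s(\mu s+1)^{\rho-1}+a\mu)$. The vector $x_1$ above can be taken in the state space of the plant. Hence, for $\rho\ge3$ and any change (3), no fixed $\mu$ serves all initial states, and that theorem can hold at most semiglobally. The accelerating oscillations are analogous to the singular solutions of higher-order Emden–Fowler equations (Kiguradze and Chanturia, 1993).

## 7. Conclusion

For linear plants with a sector nonlinearity and an integrable change of coordinates, feedback of the transformed output enforces the restrictions exactly when the loop gain is a P-matrix. The signals then stay bounded exactly when the zero dynamics are robustly stable. Under the stated regularity assumptions, the same matrix condition suffices for nonlinear strict-feedback plants. Nested changes of coordinates extend the criterion to any strict relative degree, whereas a scalar loop with a single change fails from relative degree three onward.

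One borderline case is not decided here: a non-integrable change of coordinates with a gain whose principal minors are nonnegative and not all positive. The constants in Theorem 1 have not been optimized, and input saturation and measurement noise are not considered.
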